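# The Price of Hiding the Outcome in a Prediction Market: Capital Thresholds, Exact Error Exponents, and Optimal Decoding of Price–Volume Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market is supposed to be trustworthy because distorting it costs money. Statistical models of market histories leave this cost out, and describe a manipulator by a fixed law of price moves or by a share of the trades. This paper determines when an outcome $Y\in\{0,1\}$ can be recovered from the price–volume history of a scoring-rule market whose manipulator knows $Y$, adapts freely, and has limited capital. Honest flow may depend on the price and on an unknown nuisance parameter.

We give a formula for a critical rate $c_\star$. Against capital $\beta T$ over $T$ periods, with $\beta>0$, the outcome can be recovered with exponentially small error if and only if $\beta<c_\star$. We also determine the exact minimax error exponent. When the manipulator trades often enough to imitate honest flow, the rate has a closed form, and above it every decoder is asymptotically a coin toss. The rate can be negative. Finite capital then hides the outcome forever, at a profit.

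For the logarithmic scoring rule with small Bayesian trades, the critical rate per honest trade is asymptotically the Shannon capacity of a trader's signal, and the time-averaged price attains it. Rules that ignore the order of the increments, including posteriors built on identically distributed increments, are defeated by capital that does not grow with $T$.

## 1 Introduction

Decision makers and oracles read prediction markets as measurements of an unknown event. Anyone who cares about the resulting decision has a reason to corrupt the measurement. The usual reassurance is that a trader who keeps the price away from the truth keeps losing money. This leaves a quantitative question: how much money hides the outcome from an analyst who reads the entire history in the best possible way?

Madrigal-Cianci, Monsalve Maya and Breakey (2026) supply a setting in which to ask it. They model log-odds increments as a mixture over informed, noisy and manipulative types, and measure identifiability of $Y$ by a Kullback–Leibler (KL) projection gap. They name adversarial mimicry as an obstruction. Their manipulator, however, draws from a fixed parametric law and pays nothing, and their sufficient condition for identifiability requires periods in which its drift is switched off. They leave dependent increments and endogenous volume open.

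Here the manipulative type is an arbitrary strategy that chooses prices and volumes and pays for its trades. Identifiability then depends on accounting as well as on statistics. A history may be typical under both outcomes and still reveal $Y$, because under one of them nobody could have afforded to produce it. The manipulator also earns money from noise traders, and it can steer the price to levels where imitation is cheap. We resolve this interaction exactly.

### 1.1 Contributions

**A sharp identifiability criterion.** Exponentially reliable recovery is possible exactly below a critical rate of capital per period (Theorem 4.1). If mimicry is feasible with room to spare, the rate has a closed form and the minimax error tends to $1/2$ above it (Theorem 4.2).

**The exact error exponent.** We determine the minimax exponent over all decoders, nuisance parameters and adaptive manipulators (Theorem 4.3). It is approached by clipped likelihood-ratio tests whose clipping levels depend on the price.

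**Explicit rates and decoders.** For the logarithmic market we connect the rate to Shannon capacity and prove asymptotic optimality of the time-averaged price (Theorem 5.1). We show that concealment finances itself once small trades overreact by more than a factor of two (Proposition 5.1). We also show that order-blind inference fails against bounded capital (Proposition 5.2).

### 1.2 Paper Organization

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the general results, and Section 5 evaluates them for the logarithmic market. Section 6 discusses limitations. Complete proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Manipulation of Prediction Markets

Market scoring rules are due to Hanson (2003). Equilibrium analyses show that manipulation can leave prices informative (Hanson and Oprea, 2009; Chen et al., 2015). Smart et al. (2026) estimate by simulation how much capital a biased trader needs to distort prices. Two known facts about market makers underlie our analysis. A trader's budget limits the damage it can do to the market's score (Abernethy et al., 2014), and noise trades can be exploited for unbounded profit (Cummings et al., 2016).

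We determine how these two effects balance when the target is the information in the whole history.

### 2.2 Price Oracles

Angeris and Chitra (2020) study the cost of moving an automated market maker's price. Müller et al. (2026) optimize one-shot manipulation costs over weighted means and medians of pool prices, and leave sharp multi-period bounds for future work. Dai et al. (2026) report that manipulation of a settlement price largely disappeared after a switch to time averaging.

These works evaluate particular statistics. Our impossibility results cover every function of the history.

### 2.3 Robust and Adversarial Testing

Huber (1965) showed that clipped likelihood ratios are minimax under contamination. Brandão et al. (2020) obtained exponents against adversaries that choose adaptively from fixed convex sets of laws, and Managoli et al. (2025) treat several contamination models with abstention. Thresholds given by the least cost of confusing two hypotheses appear for arbitrarily varying channels (Csiszár and Narayan, 1988) and for distortion-limited attacks (Barni and Tondi, 2016).

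In our problem the cost has either sign, depends on the unknown outcome, and varies with a state that the adversary steers. We borrow clipping from Huber and potential functions from average-cost dynamic programming (Puterman, 1994). Section 5.1 uses the argument of the redundancy–capacity theorem (Cover and Thomas, 2006, Section 13.1).

## 3 Model and Minimax Formulation

### 3.1 Observed History and Honest Flow

The price is $P_t=\sigma(X_t)$, where $\sigma$ is the logistic function. The log-odds $X_t$ lie in a Borel set $\mathcal X\subseteq\mathbb R$, such as the whole line or a tick grid, and $X_0=x_0$ is fixed. The analyst observes the marks $Z_t=(X_t,V_t)$ for $t\le T$, where $V_t\ge0$ is volume. A generic mark is written $z=(x',v)$.

For each outcome $y$ and nuisance parameter $\theta\in\Theta$, honest flow is a sub-probability kernel $A_{y,\theta}(x,dz)$. Given the past, period $t$ is honest with mark in $dz$ with probability $A_{y,\theta}(X_{t-1},dz)$. With the remaining probability $\varepsilon_{y,\theta}(X_{t-1})$, the manipulator chooses the mark.

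The manipulator knows $y$, $\theta$ and the whole past, and may randomize. The analyst is not told which periods are honest. A *move to $x'$* from $x$ is the mark $(x',|x'-x|)$, and a *pass* is a move to $x$.

**Assumption 3.1 (Regularity).** The space $\Theta$ is compact metric, and:

1. $\varepsilon_{y,\theta}(x)\ge\varepsilon_{\min}>0$ for all $y,\theta,x$;
2. $\sup_{y,\theta,x}\int e^{a|x'-x|}A_{y,\theta}(x,dz)<\infty$ for every $a>0$;
3. $\theta\mapsto A_{y,\theta}(x,\cdot)$ is continuous in total variation, uniformly in $x$.

**Example 3.1 (Latent types).** Take the Gaussian latent-type model of Madrigal-Cianci et al. (2026), with i.i.d. volumes, softmax gates and a compact parameter set with positive weights and scales. Let $A_{y,\theta}$ be the part of the one-period law contributed by the informed and noise types. Then Assumption 3.1 holds, item 3 following from Scheffé's lemma. The third type's periods now belong to a strategic player.

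### 3.2 Payments and Capital

Under outcome $y$, a trader who moves the market from $x$ to $x'$ gains
$$\gamma_y(x,z)=\ell_y(x)-\ell_y(x').$$

**Assumption 3.2 (Scoring rule).** The functions $\ell_0,\ell_1$ are nonnegative and $1$-Lipschitz.

The Lipschitz constant only fixes the unit of money. The logarithmic market scoring rule (LMSR) has $\ell_1(x)=-\log\sigma(x)$ and $\ell_0(x)=-\log\sigma(-x)$, with money in units of the liquidity parameter. Both assumptions are in force throughout.

Let $\Gamma_t$ be the total gain of honest trades up to time $t$, and let $L_t$ be the manipulator's total loss, both at the true outcome. Payments telescope, so
$$L_t=\Gamma_t+\ell_y(X_t)-\ell_y(x_0).\tag{1}$$
A strategy *has capital $B$* if almost surely $L_t\le B$ for all $t$.

### 3.3 Minimax Error

A decoder $\hat Y$ is a possibly randomized function of $Z_1,\dots,Z_T$. The minimax error is
$$R_T(B)=\inf_{\hat Y}\ \sup\ \mathbb P(\hat Y\ne y),$$
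where the supremum is over $y$, $\theta$ and all strategies with capital $B$. A coin toss gives $R_T(B)\le1/2$.

## 4 Inverse-Problem Analysis: Threshold, Concealment, and Error Exponent

### 4.1 The Concealment Rate

Fix a pair $(\theta_0,\theta_1)$ and write $A_y=A_{y,\theta_y}$ and $\varepsilon_y=\varepsilon_{y,\theta_y}$. The expected honest gains in one period are
$$g_y(x)=\int\gamma_y(x,z)\,A_y(x,dz),\qquad g_\lambda=\lambda g_1+(1-\lambda)g_0\quad(0\le\lambda\le1).$$
A one-period law that is possible under both outcomes must dominate both honest kernels. It therefore dominates
$$M=A_0\vee A_1,$$
the kernel whose density is the larger of the two densities. Write $Mh(x)=\int h(x')M(x,dz)$ and $m=M1$.

**Definition 4.1 (Concealment rate).** The rate of the pair is
$$c=\sup_{\lambda,h,K}\ \inf_{x\in\mathcal X}\Big\{g_\lambda(x)+Mh(x)-h(x)+K\,(m(x)-1)_+\Big\}\in(-\infty,\infty],\tag{2}$$
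where $\lambda\in[0,1]$, $K\ge0$, and $h\ge0$ is bounded and measurable. The *critical rate* $c_\star$ is the minimum of $c$ over $\Theta^2$.

This minimum, like the one in Definition 4.2, is attained (Section A.1).

**Theorem 4.1 (Capital threshold).** *Let $\beta>0$. If $\beta<c_\star$, then $R_T(\beta T)\to0$ exponentially fast. If $\beta\ge c_\star$, then $T^{-1}\log R_T(\beta T)\to0$.*

*Proof sketch.* Formula (2) is the linearization at zero of the exponent in Theorem 4.3 below. Jensen's inequality shows that the linearization decides whether the exponent is positive. See Section A.4. ∎

In particular, suppose $c_\star>0$ and fix $\beta\in(0,c_\star)$. By Borel–Cantelli, one sequence of decoders is almost surely eventually correct against every manipulator with finite capital. The analyst need not know the amount.

### 4.2 Concealment above the Threshold

Say that a pair has *slack* if $\sup_x m(x)<1$. The manipulator can then supply the trades needed to make the two flows agree, with periods left over. In this case $U=\sum_{n\ge0}M^n$ is a bounded operator on bounded functions.

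**Theorem 4.2 (Closed form and strong converse).** *For a pair with slack,*
$$c=\max_{\lambda\in[0,1]}\ \inf_{x\in\mathcal X}\frac{Ug_\lambda(x)}{U1(x)}.\tag{3}$$
*For every real $\beta>c$ there are constants $C,\kappa>0$ and strategies for $(0,\theta_0)$ and $(1,\theta_1)$ that induce the same law of the infinite history and satisfy*
$$\mathbb P(L_t>B+\beta t\text{ for some }t)\le Ce^{-\kappa B}\qquad(B\ge0).\tag{4}$$
*Consequently:*

1. *if $\beta>\max(c,0)$, then $R_T(\beta T)\to1/2$ exponentially fast;*
2. *if $c<0$, then $R_T(B)\ge\frac12-Ce^{-\kappa B}$ for all $T$ and $B$.*

*Proof sketch.* The manipulator completes the honest flow to $M$ and uses the leftover periods to reset the price. The ratio in (3) is the cost per period of an excursion from a reset to $x$. See Section A.5. ∎

**Remark 4.1 (Interpretation).** The manipulator's share of periods decides whether mimicry is possible, and $c$ decides whether it is affordable. If $c<0$, then (4) with $\beta\in(c,0)$ shows that concealment earns a profit linear in time.

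### 4.3 The Exact Error Exponent

**Definition 4.2 (Audit).** An *audit* consists of weights $s_0,s_1>0$ with $s_0+s_1=1$, multipliers $\alpha_0,\alpha_1\ge0$, and bounded nonnegative measurable functions $h,k,\varphi_0,\varphi_1$ such that
$$s_0\varphi_0(x,z)+s_1\varphi_1(x,z)=h(x')+k(x).\tag{5}$$
For a given pair, put
$$N_y(x)=\varepsilon_y(x)+\int e^{-\alpha_y\gamma_y-\varphi_y}A_y(x,dz),\qquad J=-h-k-\sum_y s_y\log N_y .$$
The *value* of the audit is $\inf_xJ(x)-\beta\sum_ys_y\alpha_y$. Let $\mathcal E(\beta)$ be the supremum of the value over audits, and let $\mathcal E_\star(\beta)$ be the minimum of $\mathcal E(\beta)$ over pairs.

**Theorem 4.3 (Minimax exponent).** *For every $\beta>0$,*
$$\lim_{T\to\infty}-\frac1T\log R_T(\beta T)=\mathcal E_\star(\beta).$$

*Proof sketch.* An audit yields one statistic against each outcome. No manipulator within its budget can make the statistic against the true outcome large, except with small probability. By (5), a weighted sum of the two statistics is large on every path.

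For the converse, we solve the one-period problem by clipping and iterate the solution backward. This produces a single law of histories that is affordable under both outcomes and lies within KL rate about $\mathcal E(\beta)$ of each. See Sections A.2 and A.3. ∎

**Remark 4.2 (Interpretation).** The exponent $\mathcal E_\star(\beta)$ takes the place of the KL projection gap. The multiplier $\alpha_y$ converts money into evidence against outcome $y$. The potential $h$ prevents the manipulator from escaping the test by moving the price elsewhere.

## 5 Explicit Rates for the Logarithmic Market

In this section the market is the LMSR on $\mathcal X=\mathbb R$, and $\Theta$ is a single point. A period is honest with constant probability $1-\varepsilon>0$. In an honest period, the pair $(\xi,v)=(\Delta X_t,V_t)$ has a law $F_y$ that does not depend on the price. We regard $A_y=(1-\varepsilon)F_y$ and $M$ as measures on $(\xi,v)$. Then
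$$m=(1-\varepsilon)\big(1+\mathrm{TV}(F_0,F_1)\big).$$
If $m>1$, then $c=\infty$. This is the classical case of disjoint contamination neighborhoods. If $m<1$, formula (3) becomes
$$c=\max_\lambda\inf_x\mathbb E\,g_\lambda(x+S),\tag{6}$$
where $S$ is a sum of $n$ independent increments drawn from $M/m$, and $n\ge0$ is chosen with probability $(1-m)m^n$.

### 5.1 Bayesian Flow, Capacity, and the Time-Averaged Price

Call the flow *calibrated* if $F_0\ne F_1$ and $dF_1/dF_0=e^{\xi}$. This describes traders who take the price as their prior and update it on conditionally independent signals. Put $F_p=pF_1+(1-p)F_0$ and $d_y(p)=\mathrm{KL}(F_y\|F_p)$. The Shannon capacity of the channel $y\mapsto F_y$ is
$$\mathsf C=\max_\lambda\big\{\lambda d_1(\lambda)+(1-\lambda)d_0(\lambda)\big\}.$$
Let $p^\star$ solve $d_0(p^\star)=d_1(p^\star)$, and let $\bar P_T=T^{-1}\sum_{t=0}^{T-1}P_t$.

**Theorem 5.1 (Capacity is the price of concealment).** *Suppose the flow is calibrated.*

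1. *The decoder $\mathbf 1\{\bar P_T>p^\star\}$ has exponentially small error against capital $\beta T$ whenever $0\le\beta<(1-\varepsilon)\mathsf C$.*
2. *If $m_2:=\int e^{2|\xi|}dM<1$, then*
$$(1-\varepsilon)\,\mathsf C\ \le\ c\ \le\ (1-\varepsilon)\,\mathsf C\cdot\frac{1-m}{1-m_2}.$$
3. *The decoder $\mathbf 1\{\bar P_T>1/2\}$ has exponentially small error whenever $0\le\beta<(2\log2-1)(1-\varepsilon)\mathsf C$.*

The factor $(1-m)/(1-m_2)$ tends to $1$ when $\varepsilon$ is fixed and the largest honest increment tends to $0$. It also tends to $1$ when the flow is fixed and $\varepsilon\to1$. In both regimes, no use of volumes or of the fine structure of the path withstands more capital, to first order, than the average price. The rule in item 3 requires no knowledge of $F_0$, $F_1$ or $\varepsilon$.

### 5.2 Overreaction and Self-Financing Concealment

**Proposition 5.1 (Symmetric flow).** *Suppose $m<1$ and $F_0$ is the image of $F_1$ under $\xi\mapsto-\xi$. Put $\mu=\int\xi\,dA_1$ and $\zeta=\int\log\cosh(\xi/2)\,dA_1$. Then*
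$$\frac\mu2-\zeta\ \le\ c\ \le\ \frac\mu2-\zeta\exp\Big(-\frac{\int\xi^2dM}{4(1-m)}\Big).$$

For example, let $\xi\sim\mathcal N(\pm\omega^2/(2r),\omega^2)$, with the sign given by the outcome and with volume $|\xi|$. The log-likelihood ratio of a trade is $\xi/r$, so prices move $r$ times as far as the evidence warrants. For fixed $\varepsilon$ and $r$, as $\omega\to0$,
$$c=(1-\varepsilon)\,\omega^2\,\frac{2-r}{8r}+o(\omega^2).$$
Hence, for small trades, the outcome is identifiable against every finite capital if $r<2$, and can be hidden forever at a profit if $r>2$. This holds however small the manipulator's fixed share of periods is.

### 5.3 Failure of Order-Blind Inference

Call a decoder *order-blind* if it is a symmetric function of the pairs $(\Delta X_t,V_t)$, $t\le T$. Examples include any function of the closing price, Huber's test on the increments, and the posterior of Madrigal-Cianci et al. (2026) for any types and any prior.

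**Proposition 5.2.** *If $m<1$, there are $C,\kappa>0$ such that, for all $T$ and $B$, every order-blind decoder has worst-case error at least $\frac12-Ce^{-\kappa B}$ against capital $B$.*

*Proof sketch.* The manipulator first pushes the price far toward the truth, where log-odds increments cost almost nothing to forge. It imitates there and undoes the push near the end. See Section A.8. ∎

The proposition applies even when $c>0$. In that case a decoder that uses price levels withstands capital of order $T$.

### 5.4 A Numerical Illustration

Consider the default synthetic market of Madrigal-Cianci et al. (2026), for which they report a positive KL gap. Attach an LMSR and let a manipulator choose increments and volumes in the third type's periods, so that $\varepsilon\approx0.203$. Numerical quadrature over the volume gives
$$\mu\approx0.0224,\quad \int\xi^2dA_1\approx0.125,\quad \int\xi^4dA_1\approx0.074,\quad m\approx0.858,\quad \int\xi^2dM\approx0.135 .$$
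Since $\log\cosh(\xi/2)\ge\xi^2/8-\xi^4/192$, Proposition 5.1 bounds $c$ above by approximately $0.0112-0.0120<0$. On these figures, the noise traders in that benchmark pay the whole cost of hiding the outcome.

## 6 Discussion

For scoring-rule markets, the claim that manipulation is too expensive to sustain has an exact form. The outcome can be recovered with exponential reliability when the manipulator's capital per period is below $c_\star$, and $\mathcal E_\star$ gives the best exponent. Informative honest flow does not by itself make $c_\star$ positive. When imitation is feasible, honest traders must also make money at the prices to which the manipulator can steer them.

The model has limits. Honest traders react to the current price but not to the rest of the history, do not reason about the manipulator, and never run out of funds. Capital is measured as loss at the true outcome, and there are no fees or collateral rules. Without slack we prove only that the exponent vanishes above the threshold, not that the error tends to $1/2$.

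Natural next steps are honest flow determined in equilibrium, and limit-order books, where identity (1) needs a replacement. Formula (3) also provides an objective for market design, since scoring rules can be ranked by the capital needed to silence them.

# Appendix

## A Proofs

Constants $C,\kappa>0$ may change from line to line and never depend on $T$, $B$ or $x$. We write $|q|$ for the mass of a measure and $\|\cdot\|$ for the supremum norm, and we put $d=\log(1/\varepsilon_{\min})$. Densities are taken with respect to $A_0(x,\cdot)+A_1(x,\cdot)$, in jointly measurable versions.

### A.1 Preliminaries

**Drift bound.** Suppose adapted variables $D_t$ have conditional mean at most $-\eta<0$, and $e^{|D_t|}$ has conditional mean at most $C$. For $0\le\kappa\le1$ we have $e^{\kappa D}\le1+\kappa D+\kappa^2e^{|D|}$. So $\exp(\kappa\sum_{i\le t}D_i)$ is a supermartingale for small $\kappa$, and the maximal inequality gives
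$$\mathbb P\Big(\sup_t\sum_{i\le t}D_i\ge a\Big)\le e^{-\kappa a}.\tag{7}$$

**Stopping.** Any strategy can be *stopped at $B\ge0$*: follow it until its next trade would make the loss exceed $B$, and pass from then on. The stopped strategy has capital $B$. Up to time $T$ it coincides with the original on the event that the original has $\max_{t\le T}L_t\le B$.

**Continuity.** By Cauchy–Schwarz and Assumption 3.1, for every $a\ge0$,
$$\sup_x\int e^{a|x'-x|}\,|A_{y,\theta}-A_{y,\theta'}|(x,dz)\to0\qquad(\theta'\to\theta).$$
Thus, for fixed $(\lambda,h,K)$ or a fixed audit, the functions $g_y$, $Mh$, $m$ and $\log N_y$ are bounded and continuous in the pair, uniformly in $x$. Here we use $N_y\ge\varepsilon_{\min}$. It follows that $c$ and $\mathcal E(\beta)$ are lower semicontinuous on $\Theta^2$ and attain their minima. The zero audit and the bound $J\le d$ give $0\le\mathcal E(\beta)\le d$.

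### A.2 Proof of Theorem 4.3: Upper Bound on the Error

Fix $\eta>0$.

**Step 1: A pathwise inequality.** Fix a pair and an audit of value $e_0\ge\mathcal E_\star(\beta)-\eta$. Define the observable statistics
$$W_y=-\sum_{t=1}^T\big[\varphi_y(X_{t-1},Z_t)+\log N_y(X_{t-1})\big].$$
By (5), $\sum_ys_yW_y=\sum_tJ(X_{t-1})+h(X_0)-h(X_T)$. Hence on every path
$$\sum_ys_y(W_y-\alpha_y\beta T)\ge Te_0-\|h\|.\tag{8}$$
The test for this pair outputs the $y$ with the smaller value of $W_y-\alpha_y\beta T$, breaking ties in a fixed way.

**Step 2: Error near the pair.** By continuity, $\theta_y$ has an open neighborhood $O_y$ such that replacing $\theta_y$ by any $\theta\in O_y$ multiplies $N_y(x)$ by at most $e^\eta$. Let the truth be $(y,\theta)$ with $\theta\in O_y$.

An honest period multiplies $\exp(W_y-\alpha_y\Gamma)$ by $e^{-\varphi_y-\alpha_y\gamma_y}/N_y$. Any other period multiplies it by $e^{-\varphi_y}/N_y\le1/N_y$. The conditional mean of this factor is therefore at most $e^\eta$, for every strategy, and
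$$\mathbb E\exp(W_y-\alpha_y\Gamma_T)\le e^{\eta T}.$$

If the test errs, (8) gives $W_y-\alpha_y\beta T\ge Te_0-\|h\|$. By (1), $\Gamma_T\le\beta T+\ell_y(x_0)$. Markov's inequality bounds the error probability by $Ce^{-T(\mathcal E_\star(\beta)-2\eta)}$.

**Step 3: Unknown nuisance.** Cover $\Theta^2$ by finitely many products $O_0^i\times O_1^i$, with tests $\hat Y^i$. Output $1$ if there is a $\theta$ such that $\hat Y^i=1$ for every $i$ with $\theta\in O_1^i$. Otherwise output $0$. This is a function of finitely many tests, so it is measurable.

If the truth is $(1,\theta)$ and the output is $0$, then some test with $\theta\in O^i_1$ has erred. If the truth is $(0,\theta')$ and the output is $1$ with witness $\theta$, then any test with $(\theta',\theta)\in O_0^i\times O_1^i$ has erred. A union bound gives $R_T(\beta T)\le Ce^{-T(\mathcal E_\star(\beta)-2\eta)}$. ∎

### A.3 Proof of Theorem 4.3: Lower Bound on the Error

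Fix a pair and write $\mathcal E=\mathcal E(\beta)$. It suffices to prove $\liminf T^{-1}\log R_T(\beta T)\ge-\mathcal E$.

**Lemma A.1 (One-period solution).** *Any weights $s$, multipliers $\alpha$ and bounded measurable $h\ge0$ can be completed to an audit such that the kernels*
$$q_y=N_y^{-1}e^{-\alpha_y\gamma_y-\varphi_y}A_y,\qquad q=q_0\vee q_1$$
*satisfy the following at every $x$:*

*(a) $q_y=q$ on the set $\{\varphi_y>0\}$;*

*(b) $|q|\le1$, with equality if $k(x)>0$.*

*Proof.* Fix $x$. Let $b_y$ be the density of $e^{-\alpha_y\gamma_y}A_y$. Let $\Lambda=\log(b_1/b_0)\in[-\infty,\infty]$, with $\Lambda=0$ where both densities vanish. For numbers $k\ge0$ and $\tau\in\mathbb R$, put $H=h(x')+k$, and let $D$ be $\Lambda+\tau$ clipped to $[-H/s_0,\,H/s_1]$. Define
$$\varphi_1=H+s_0D,\qquad\varphi_0=H-s_1D.$$
These functions are nonnegative and satisfy (5). Moreover $\varepsilon_{\min}\le N_y\le C_1$, where $C_1=1+\sup_{x,y}\int e^{\alpha_y|x'-x|}A_y(x,dz)$. By dominated convergence, $N_y$ and $|q|$ are continuous in $(k,\tau)$.

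Put $\tau_0=\log(C_1/\varepsilon_{\min})$, and choose $K>0$ with $2C_1e^{-K}<\varepsilon_{\min}$. By Brouwer's theorem, the map
$$(k,\tau)\mapsto\Big(\min\{K,(k+|q|-1)_+\},\ \log(N_0/N_1)\Big)$$
has a fixed point in $[0,K]\times[-\tau_0,\tau_0]$.

At a fixed point, $\log(dq_1/dq_0)=\Lambda+\tau-D$. If $\varphi_1>0$, then $D$ exceeds its lower clipping level, so $\Lambda+\tau\ge D$ and $q_1\ge q_0$. The case $\varphi_0>0$ is symmetric. This proves (a).

Suppose $k=K$. Then at each $z$ some $\varphi_y$ is at least $K$, so (a) gives $|q|\le2C_1e^{-K}/\varepsilon_{\min}<1$. This contradicts the first fixed-point equation. Hence $k<K$, and that equation gives (b).

The map is measurable in $x$ and continuous in $(k,\tau)$, and the compact rectangle does not depend on $x$. For such a map, solutions that exist for every $x$ can be chosen measurably in $x$, by Filippov's implicit function theorem (Aliprantis and Border, 2006, Theorem 18.17). The resulting functions are bounded. ∎

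**Step 1: Backward recursion.** Fix $s$, $\alpha$ and $n\ge1$, and put $u_0=0$. For $0\le j<n$, apply the lemma to $h_j=u_j-\inf u_j$, index the resulting objects by $j$, and set
$$u_{j+1}=u_j+J_j=\inf u_j-k_j-\sum_ys_y\log N_{y,j}.$$
Constraint (5) is linear, so the average of these $n$ audits is an audit. By Hölder's inequality, $\log N_y$ is convex in $\varphi_y$. The averaged audit therefore has $J\ge n^{-1}\sum_jJ_j=u_n/n$. Its value is at most $\mathcal E$, so some $x^\circ$ satisfies
$$u_n(x^\circ)\le n\Big(\mathcal E+\beta\sum_ys_y\alpha_y\Big)+1.\tag{9}$$

**Step 2: Blocks.** Choose $x_j^*$ with $h_j(x_j^*)\le1/n$. Let $Q_j$ be the probability kernel obtained from $q_j$ by putting the missing mass $1-|q_j|$ on the move to $x_j^*$.

A *block* has $n+1$ periods, with the following law $\tilde{\mathbb P}_y$. The first period goes to the manipulator, who moves to $x^\circ$. Then, for $j=n-1,\dots,0$, the next period is honest with sub-probability law $q_{y,j}$ and manipulated with sub-probability law $Q_j-q_{y,j}$. The observed marks follow $Q_j$ for both values of $y$.

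Let $\mathbb P_y$ be the true law when the manipulator, on receiving a period, draws its mark as it does under $\tilde{\mathbb P}_y$. Note that $1-|q_{y,j}|=\varepsilon_y/N_{y,j}$. So the one-period factors of $d\tilde{\mathbb P}_y/d\mathbb P_y$ are:

- $1/\varepsilon_y\le e^d$ in the first period;
- $e^{-\alpha_y\gamma_y-\varphi_{y,j}}/N_{y,j}$ in a later honest period;
- $1/N_{y,j}$ in a later manipulated period.

Let $I_y$ be the log-likelihood ratio of the block with its first term replaced by $d$. Let $G_y$ be the honest gain in the block. Given the state $x$, the period with index $j$ contributes the following amount to $\sum_ys_y\tilde{\mathbb E}_y[I_y+\alpha_yG_y]$:
$$\begin{aligned}-\sum_ys_y\Big(\log N_{y,j}+\int\varphi_{y,j}\,dq_{y,j}\Big)&=-\sum_ys_y\log N_{y,j}-k_j-\int h_j(x')\,dq_j\\&\le u_{j+1}(x)-Q_ju_j(x)+\frac1n .\end{aligned}$$
The equality uses (a), (5) and (b). The state has the same law under both outcomes, so the expectations telescope. With (9),
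$$\sum_ys_y\tilde{\mathbb E}_y[I_y+\alpha_yG_y]\le d+2+n\Big(\mathcal E+\beta\sum_ys_y\alpha_y\Big).\tag{10}$$

**Step 3: Time sharing.** Assign to each block the vector
$$w=\big(\tilde{\mathbb E}_0I_0,\ \tilde{\mathbb E}_1I_1,\ \tilde{\mathbb E}_0G_0,\ \tilde{\mathbb E}_1G_1\big)/(n+1).$$
Its first two coordinates are nonnegative, because KL divergences are. We also allow the one-period block in which the manipulator moves to $x_0$, whose vector is $(d,d,0,0)$. Let $\mathcal K$ be the convex hull of all these vectors, and let $p=(\mathcal E,\mathcal E,\beta,\beta)$.

Letting $n\to\infty$ in (10) gives
$$\inf_{w\in\mathcal K}a\cdot(w-p)\le0\tag{11}$$
for every $a\in\mathbb R_+^4$ whose first two coordinates are positive. Indeed, every such $a$ is a multiple of some $(s_0,s_1,s_0\alpha_0,s_1\alpha_1)$.

It follows that $p$ lies in the closure of $\mathcal K+\mathbb R_+^4$. Otherwise strict separation would give $a\ge0$ with a positive infimum in (11). Adding $\eta'$ to its first two coordinates lowers that infimum by at most $2\eta'\mathcal E$, which contradicts (11) for small $\eta'>0$.

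Fix $\eta>0$. Take a point of $\mathcal K$ that exceeds $p$ by a sufficiently small amount at most, and mix in a small weight of $(d,d,0,0)$. Since $\beta>0$, this gives a point strictly below $(\mathcal E+\eta,\mathcal E+\eta,\beta,\beta)$ in every coordinate. The convex weights may be taken rational. The point is then the per-period vector of a finite concatenation of blocks, which we call a *cycle*.

**Step 4: Change of measure.** Repeat the cycle indefinitely. Every block starts with a move to a fixed state. So under $\tilde{\mathbb P}_y$, the states and the summands of $I_y$ and $G_y$ are i.i.d. from cycle to cycle. These summands, and the values $\ell_y(X_t)$, are integrable, because $q_{y,j}\le\varepsilon_{\min}^{-1}e^{\alpha_y|x'-x|}A_y$ and a cycle uses finitely many target states.

By the strong law and (1), $L_t/t$ converges almost surely to a limit below $\beta$. The log-likelihood ratio divided by $t$ has upper limit below $\mathcal E+\eta$. Since $\beta>0$, the event
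$$\Omega_y=\Big\{\max_{t\le T}L_t\le\beta T,\quad \frac{d\tilde{\mathbb P}_y}{d\mathbb P_y}\Big|_{T}\le e^{T(\mathcal E+\eta)}\Big\}$$
has $\tilde{\mathbb P}_y(\Omega_y)\to1$.

Stop both strategies at $\beta T$. For any decoder, the two error probabilities sum to at least
$$\sum_y\mathbb P_y(\hat Y\ne y,\Omega_y)\ge e^{-T(\mathcal E+\eta)}\sum_y\tilde{\mathbb P}_y(\hat Y\ne y,\Omega_y)\ge e^{-T(\mathcal E+\eta)}(1-o(1)).$$
The last step holds because $\hat Y$ has the same law under $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_1$. Letting $\eta\downarrow0$ finishes the proof. ∎

### A.4 Proof of Theorem 4.1

By Theorem 4.3 and attainment of the minima, it suffices to show for each pair that $\mathcal E(\beta)>0$ if and only if $\beta<c$.

**Step 1: Necessity.** Take an audit of positive value. Jensen's inequality gives
$$-\log N_y\le\alpha_yg_y+\int\varphi_y\,dA_y.$$
By $A_y\le M$ and (5), $\sum_ys_y\int\varphi_y\,dA_y\le Mh+km$. With $w_y=s_y\alpha_y$, we obtain
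$$\inf_x\Big\{\sum_yw_y(g_y-\beta)+Mh-h+\|k\|(m-1)_+\Big\}>0.$$
The $g_y$ are bounded, so we may increase $w_0$ slightly and assume $w_0+w_1>0$. Dividing by $w_0+w_1$ gives $c>\beta$.

**Step 2: Sufficiency.** Take $(\lambda,h,K)$ whose infimum in (2) is $\beta+\eta$ with $\eta>0$. Put $k=K\mathbf 1\{m>1\}$. Let $S_1(x)$ be the set on which the density of $A_1(x,\cdot)$ is at least that of $A_0(x,\cdot)$, and let $S_0(x)$ be its complement. Then $M=\sum_y\mathbf 1_{S_y}A_y$.

For small $\tau>0$, consider the audit with functions $\tau h$ and $\tau k$, and with
$$s_y=\tfrac12,\qquad\alpha_1=2\tau\lambda,\qquad\alpha_0=2\tau(1-\lambda),\qquad\varphi_y=2\tau\big(h(x')+k(x)\big)\mathbf 1_{S_y(x)}(z).$$
By the exponential moment bound, uniformly in $x$,
$$-\log N_y\ge1-N_y=\int\big(1-e^{-\alpha_y\gamma_y-\varphi_y}\big)dA_y\ge\int(\alpha_y\gamma_y+\varphi_y)\,dA_y-C\tau^2.$$
Hence $J\ge\tau\{g_\lambda+Mh-h+K(m-1)_+\}-C\tau^2$. The value of the audit is at least $\tau\eta-C\tau^2$, which is positive for small $\tau$. ∎

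### A.5 Proof of Theorem 4.2

**Step 1: The formula.** With slack, the last term in (2) vanishes. If $g_\lambda+Mh-h\ge a$ with $h\ge0$, applying $U$ gives $Ug_\lambda\ge aU1+h\ge aU1$. Conversely, let $a=\inf_x Ug_\lambda/U1$. Then $h=U(g_\lambda-a)$ is bounded and nonnegative, and $g_\lambda+Mh-h=a$. The infimum in (3) is Lipschitz in $\lambda$, so the maximum is attained.

**Step 2: The strategies.** Let $\beta>c$, and consider the points
$$\big(U(g_0-\beta)(x),\,U(g_1-\beta)(x)\big),\qquad x\in\mathcal X.$$
Their convex hull meets the open negative quadrant. Otherwise a separating line would give a $\lambda$ with $U(g_\lambda-\beta)\ge0$ everywhere, contrary to (3). So some finitely supported law $\pi$ on $\mathcal X$ satisfies
$$\beta_y:=\frac{\pi Ug_y}{\pi U1}<\beta\qquad(y=0,1).$$

Under outcome $y$, the manipulator divides its probability $\varepsilon_y(x)$ into two parts. It plays marks according to $M-A_y$, which has mass $m-1+\varepsilon_y$. With the remaining probability $1-m$, it moves to a state drawn from $\pi$. The observed marks follow the same kernel under both outcomes. The state has transition operator $Qf=Mf+(1-m)\pi f$.

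**Step 3: The loss.** Let $f=U(g_y-\beta_y)$. This function is bounded and $\pi f=0$, so $g_y+Qf-f=\beta_y$. The increments of $\Gamma_t+f(X_t)$ thus have conditional mean $\beta_y$. For $\beta'\in(\beta_y,\beta)$, inequality (7) gives
$$\mathbb P(\Gamma_t>B/2+\beta't\text{ for some }t)\le Ce^{-\kappa B}.$$

For small $\kappa$, slack gives $b:=\sup_x\int e^{\kappa|x'-x|}M(x,dz)<1$. Then $Qe^{\kappa|\cdot|}(x)\le be^{\kappa|x|}+C$, so $\sup_t\mathbb Ee^{\kappa|X_t|}<\infty$. Since $\ell_y(x)\le C+|x|$, Markov's inequality yields
$$\sum_t\mathbb P\big(\ell_y(X_t)>B/2+(\beta-\beta')t\big)\le Ce^{-\kappa B/2}.$$
Together with (1), these two bounds prove (4).

**Step 4: The error.** Suppose also that $\beta\ge0$, and stop both strategies at $B+\beta T$. Each resulting law of $Z_{1:T}$ is within total variation $Ce^{-\kappa B}$ of the common law. Hence
$$R_T(B+\beta T)\ge\tfrac12-Ce^{-\kappa B}.$$
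Taking $\beta=0$ proves item 2. For item 1, apply this bound with a rate $\beta''\in(\max(c,0),\beta)$ and with $B=(\beta-\beta'')T$. ∎

### A.6 Proof of Theorem 5.1

**Step 1: Gains are divergences.** Let $p=\sigma(x)$. For the LMSR,
$$\gamma_0=-\log(pe^\xi+1-p),\qquad\gamma_1=\xi+\gamma_0.$$
Calibration gives $\gamma_y=\log(dF_y/dF_p)$, so $g_y(x)=(1-\varepsilon)d_y(p)$.

The functions $d_y$ are continuous, convex and nonnegative on $[0,1]$, and $d_y$ vanishes only at $p=y$. Thus $d_0$ is increasing, $d_1$ is decreasing, and $p^\star\in(0,1)$ exists. With $I(\lambda)=\lambda d_1(\lambda)+(1-\lambda)d_0(\lambda)$, we have
$$\lambda d_1(p)+(1-\lambda)d_0(p)=I(\lambda)+\mathrm{KL}(F_\lambda\|F_p).\tag{12}$$
It follows that $\inf_xg_\lambda=(1-\varepsilon)I(\lambda)$. Taking $p=p^\star$ shows that $I(\lambda)\le d_0(p^\star)$, with equality at $\lambda=p^\star$. Hence $d_0(p^\star)=d_1(p^\star)=\mathsf C$.

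**Step 2: The average price.** Suppose $\mathbf 1\{\bar P_T>p\}$ errs under outcome $y$. Convexity and monotonicity give
$$\sum_{t=1}^Tg_y(X_{t-1})\ge T(1-\varepsilon)d_y(p),$$
while $\Gamma_T\le\beta T+\ell_y(x_0)$ by (1). Assume $2\eta:=(1-\varepsilon)d_y(p)-\beta>0$, and apply (7) to $D_t=g_y(X_{t-1})-(\Gamma_t-\Gamma_{t-1})-\eta$. On the error event, $\sum_{t\le T} D_t\ge\eta T-\ell_y(x_0)$. The error probability is therefore at most $Ce^{-\kappa T}$, uniformly over strategies. Taking $p=p^\star$ proves item 1.

**Step 3: The bounds on $c$.** The lower bound follows from (2) with $h=0$ and $K=0$.

For the upper bound, write $d_0(p)=\int\psi(u)\,dF_0$, where $u=p(e^\xi-1)$ and $\psi(u)=u-\log(1+u)$. For $u\ne0$,
$$\frac{\partial}{\partial x}\log\psi(u)=\frac{(1-p)u^2}{(1+u)\psi(u)}\in[0,2].$$
Indeed, $\psi(u)\ge u^2/(2(1+u))$ for $u>0$. For $u<0$ we have $\psi(u)\ge u^2/2$ and $1+u\ge1-p$.

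So $g_0(x+S)\le e^{2|S|}g_0(x)$, and exchanging the outcomes gives the same bound for $g_1$. Formula (6) now yields
$$c\le(1-\varepsilon)\,\mathsf C\ \mathbb Ee^{2|S|}\le(1-\varepsilon)\,\mathsf C\,(1-m)\sum_{n\ge0}m_2^n,$$
which proves item 2.

**Step 4: The threshold $1/2$.** Put $u=\tanh(\xi/2)$ and
$$\chi(u)=(1+u)\log(1+u)-u=u^2\int_0^1\frac{1-t}{1+tu}\,dt.$$
Then $d_1(1/2)=\int\chi(u)\,dF_{1/2}$ and $d_0(1/2)=\int\chi(-u)\,dF_{1/2}$. On $[-1,1]$, the ratio $\chi(u)/u^2$ decreases from $1$ to $2\log2-1$. Therefore
$$\min_yd_y(1/2)\ge(2\log2-1)\max_yd_y(1/2)\ge(2\log2-1)\,\mathsf C,$$
where the last inequality follows from (12). Step 2 with $p=1/2$ proves item 3. ∎

### A.7 Proof of Proposition 5.1

By symmetry, $g_0(x)=g_1(-x)$, and $S$ has a symmetric law with $\mathbb ES^2=\int\xi^2dM/(1-m)$. The infimum in (6) is concave in $\lambda$ and invariant under $\lambda\mapsto1-\lambda$, so $\lambda=1/2$ is optimal.

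We have $\ell_0(x)=x/2+\log(2\cosh(x/2))$ and $\ell_1(x)=\ell_0(x)-x$. The identity $\cosh(a+b)\cosh(a-b)=\cosh^2a+\sinh^2b$ then gives
$$g_{1/2}(x)=\frac\mu2-\frac12\int\log\Big(1+\frac{\sinh^2(\xi/2)}{\cosh^2(x/2)}\Big)dA_1 .$$
This is at least $\mu/2-\zeta$, which proves the lower bound.

For $w\in[0,1]$ and $a\ge0$ we have $\log(1+wa)\ge w\log(1+a)$. Also $\cosh^2(x/2)\le e^{x^2/4}$. Hence $g_{1/2}(x)\le\mu/2-\zeta e^{-x^2/4}$. Take $x=0$ in (6) and use $\mathbb Ee^{-S^2/4}\ge e^{-\mathbb ES^2/4}$. ∎

### A.8 Proof of Proposition 5.2

**Step 1: The strategies.** As in Section A.5, the manipulator completes the honest flow to $M$. Independently across periods, each period is then *free* with probability $1-m$, and otherwise carries a pair $(\xi,v)$ with law $M/m$. This description is the same under both outcomes.

We may assume $B\ge1$. Let $n=\lceil aB\rceil$ for a small constant $a>0$, and suppose first that $T\ge2n$. Let $\tau_1$ be the first free period, and let $\tau_2$ be the first free period after $T-n$.

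Define a reference path $\tilde X$ starting at $x_0$. It takes the increment $\xi$ in each non-free period, stays put at $\tau_1$ and $\tau_2$, and returns to $x_0$ in every other free period. For a large number $D$, the manipulator uses its free moves to produce
$$X_t=\tilde X_t+(2y-1)D\,\mathbf 1\{\tau_1\le t<\tau_2\}.$$
The event $G=\{\tau_1\le n,\ \tau_2\le T\}$ has probability at least $1-2m^n$. Couple the two outcomes through the same reference path and the same non-free pairs. On $G$, the two sequences of pairs differ only by exchanging $(D,D)$ and $(-D,D)$. An order-blind decoder cannot tell them apart.

**Step 2: The loss.** Let $\Xi$ be the sum of $|\xi|$ over the non-free periods among the first $n$ and the last $n$ periods. Fix $T$ and let $D\to\infty$. Then $\ell_y(X_t)\to0$ for $\tau_1\le t<\tau_2$, so the honest gains between $\tau_1$ and $\tau_2$ vanish. By (1) and the Lipschitz property, on $G$,
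$$\limsup_{D\to\infty}\max_{t\le T}L_t\le2\Xi+|\tilde X_{T-n}-x_0|.$$

Up to time $T-n$, at most one free period fails to reset $\tilde X$. So the last term is stochastically dominated by the sum of $|\xi|$ over two independent geometric runs of non-free periods. It therefore has a small exponential moment that is bounded independently of $T$ and $n$. By Cauchy–Schwarz,
$$\mathbb E\exp\big(\kappa(2\Xi+|\tilde X_{T-n}-x_0|)\big)\le C^{n+1}.$$
Choose $a$ with $a\log C\le\kappa/2$. Markov's inequality then shows that, for $D$ large enough,
$$\mathbb P\big(G,\ \max_{t\le T}L_t>B\big)\le C'e^{-\kappa B/2}.$$

If $T<2n$, the manipulator instead passes in every free period. The two histories then have the same law. The loss is at most twice the sum of $|\xi|$ over fewer than $2n$ periods, so the same tail bound holds.

**Step 3: Conclusion.** Stop both strategies at $B$. Since $m^n\le m^{aB}$, the two laws of the unordered collection of pairs are within total variation $Ce^{-\kappa B}$, after adjusting constants. Every order-blind decoder therefore errs with probability at least $\frac12-Ce^{-\kappa B}$ under one of the two outcomes. ∎
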